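# PENALISED BEST SUBSET SELECTION FOR BOUNDED FUNCTIONS FROM FEW NOISY QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f:[0,1]^d\to[-1,1]$ be measurable. Suppose that it can be observed at adaptively chosen points, each observation being unbiased with second moment at most one. Let $\ell(J)$ be the squared $L_2$ distance from $f$ to the functions of the coordinates in $J$. We give a randomised algorithm which, with high probability, minimises $\ell(J)+\lambda|J|$ over all $2^d$ sets up to a factor $1+\eta$. For fixed $\eta$ and fixed confidence it takes $n=\mathcal O(\lambda^{-1}\log^7(2/\lambda)\log d)$ samples and $\mathcal O(nd)$ operations. Neither smoothness nor sparsity is assumed. Order $\lambda^{-1}\log d$ samples are necessary even if $f$ depends on a single coordinate.

For $\alpha$-Hölder functions of $k$ unknown coordinates, with $\alpha$ and $k$ given, we then attain the minimax mean squared error $n^{-2\alpha/(2\alpha+k)}+k\log d/n$ in polynomial time, without extra logarithms and without lower bounds on the partial derivatives.

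***Index Terms***— Variable selection, noisy samples, oracle inequality, Shapley effects, minimax rate

## 1. INTRODUCTION

Suppose that an experiment has $d$ adjustable inputs and that each run is expensive. Approximating its response $f:[0,1]^d\to\mathbb R$ becomes feasible when only a few inputs matter. The simplest model of this is

$$f(x)=g(x_I)\quad\text{for all }x,\qquad I\subseteq[d]=\{1,\dots,d\},\quad |I|=k, \tag{1}$$

with $I$ and $g$ unknown. Schnass and Vybíral [1] find $I$ from about $k\log k\log d$ values of $f$. The cost of finding $I$ is then added to the cost of approximating $g$, whereas in the deterministic method of [2] the latter is multiplied by $e^k\log d$. The analysis in [1] needs exact values, two derivatives, exact sparsity and a lower bound on every $\|\partial_ig\|_1$.

We study the selection problem without these four assumptions. A *sample* at $x$ is a fresh random variable $Y$ whose law depends only on $x$ and satisfies

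$$\mathbb EY=f(x),\qquad \mathbb EY^2\le1. \tag{2}$$

After scaling, this covers every bounded measurable $f$ and all centred noise of bounded variance. The points may be chosen adaptively. We measure a set of coordinates by

$$\ell(J)=\|f-\mathbb E[f\mid x_J]\|_2^2,\qquad \mathcal R_\lambda(J)=\ell(J)+\lambda|J|. \tag{3}$$

Thus $\ell(J)$ is the least squared error of any function of $x_J$, and $\lambda$ is the price of a coordinate.

Our main result is that $\mathcal R_\lambda$ can be minimised within a factor $1+\eta$ from $\lambda^{-1}\log d$ samples, up to powers of $\log(2/\lambda)$ and $1/\eta$. The optimal set may have order $1/\lambda$ members, interacting in any way, and finding it costs little more than finding one of them. A second theorem treats the whole approximation problem (1) under noise and shows that the two costs still add.

We briefly review earlier work. For independent random points, the minimax rate in model (1) was determined in [3], and consistent selection needs a number of samples exponential in $k$ [4]. That setting also contains the problem of learning noisy parities, for which the best known algorithms take time $d^{\Omega(k)}$, see [5]. Chosen points have been used for additive models [6], for sums of components with few variables each [7], and for testing sparsity of real functions from very accurate values [8].

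Closest to our first theorem is the work of Blais, Canonne, Eden, Levi and Ron [9] on Boolean functions. They observed that penalised selection is a submodular minimisation problem, and obtained tolerant junta tests with polynomially many queries. Our contribution is a sample count nearly linear in $1/\lambda$, under noise and with a guarantee for each coordinate. By comparison, a search that isolates one coordinate at a time may have to spend order $1/\lambda$ samples on each of order $1/\lambda$ coordinates.

Throughout, $d\ge2$, logarithms are natural, and $C$ denotes absolute constants. Arithmetic operations, elementary functions and random draws have unit cost.

## 2. ALGORITHM

We first describe what replaces the coefficients of a linear model. Let $f=\sum_{S\subseteq[d]}f_S$ be the ANOVA decomposition [10]. Its terms are orthogonal, and $\mathbb E[f\mid x_J]=\sum_{S\subseteq J}f_S$. For nonempty $S$ put $v_S=\|f_S\|_2^2$, and write $v\{\dots\}$ for the sum of $v_S$ over the nonempty sets with the listed properties. Then

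$$\sum_{S\neq\emptyset}v_S\le1,\qquad \ell(J)=v\{S\not\subseteq J\}.$$

We also write $\tau(T)=v\{S\cap T\ne\emptyset\}$ for the total Sobol index of $T$.

An *allocation* divides each $v_S$ into nonnegative parts among the members of $S$. The vectors of totals received by the coordinates form a compact convex set. Let $r=(r_1,\dots,r_d)$ be its point of least Euclidean norm, and call $r_i$ the *effect* of coordinate $i$. This is Fujishige's lexicographically optimal base [11]. It has the known property, reproved below, that

$$\{i:r_i>\lambda\}\ \text{ minimises }\mathcal R_\lambda\text{ for every }\lambda>0. \tag{4}$$

For an additive function, $r_i$ is the variance of the $i$-th summand.

We approach $r$ through simpler allocations. Given weights $w_i>0$, put $w(S)=\sum_{i\in S}w_i$ and define the *shares*

$$s_i(w)=\sum_{S\ni i}v_S\frac{w_i}{w(S)}. \tag{5}$$

These are weighted Shapley values [12]. For equal weights they are the Shapley effects of sensitivity analysis [13].

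All $d$ shares can be read from the same samples. Fix a base point $x$ and a number $t>0$. Draw independent $\xi_i\in\{0,1\}$ with mean $\rho_i=e^{-tw_i}$. Keep $x_i$ if $\xi_i=1$, and otherwise replace it by a fresh uniform number. Take a sample $Y$ at the resulting point and form

$$Z_i=\frac{\sqrt{tw_i}}{1-\rho_i}\,(\xi_i-\rho_i)\,Y,\qquad i\in[d]. \tag{6}$$

As in [1], we correlate the response with a random perturbation of a random base point. Here no difference quotient is formed, and $Z_i$ has second moment at most one. The square of its mean, averaged over $x$ and integrated against $2\,dt/t$, turns out to be exactly $s_i(w)$.

We then lower the weight of every coordinate whose share exceeds $\lambda$. This is a one-sided version of the proportional allocation rule for matchings of Agrawal, Zadimoghaddam and Mirrokni [14], and we adapt their argument with level sets. Put

$$\zeta=\frac\eta{12},\qquad G=\Big\lceil\frac1\zeta\log\frac2\lambda\Big\rceil+1,\qquad \Delta=\Big\lceil\frac1\zeta\log\frac2{\zeta\lambda^2}\Big\rceil,\qquad R=3G\Delta+1.$$

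The algorithm is as follows.

1. Set counters $c_1=\dots=c_d=0$.
2. Repeat $R$ times: for the weights $w_i=e^{-\zeta c_i}$, compute estimates $\hat s_i$ of the shares from fresh samples (Lemma 2), and add one to $c_i$ whenever $\hat s_i>\lambda$.
3. Let $K_j=\{i:c_i>j\Delta\}$. Return $J=K_j$ for the first $j\in\{G,\dots,2G-1\}$ with $|K_j|\le e^\zeta|K_{j+1}|$. If there is none, return the empty set.

The analysis has to establish three facts:

1. the shares can be estimated cheaply, even if a coordinate matters only at rare base points;
2. the updates bring the shares close to $\lambda$, except at the two extreme counter values;
3. the middle level sets of the counters agree with thresholding $r$.

**Theorem 1** *Assume (2), and let $0<\lambda\le1$, $0<\eta,\delta\le1/2$ and $L=\log(2/(\eta\lambda))$. The algorithm uses*

$$n\le C\Big(\frac L\eta\Big)^7\,\frac{\log(d/\delta)}\lambda \tag{7}$$

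*samples and $\mathcal O(nd)$ operations. With probability at least $1-\delta$ its output has both of the following properties.*

*(i) $J$ contains every $i$ with $r_i\ge(1+\eta)\lambda$ and no $i$ with $r_i\le(1-\eta)\lambda$.*

*(ii) $\mathcal R_\lambda(J)\le(1+\eta)\min_{U\subseteq[d]}\mathcal R_\lambda(U)$.*

Part (i) lets us estimate the vector $r$, which by (4) describes a best subset for every price. It also gives exact recovery. Call $i$ *active* if it belongs to some $S$ with $v_S>0$.

**Corollary 1** *Keep the assumptions of Theorem 1.*

*(a) From $C(L/\eta)^8\lambda^{-1}\log(d/\delta)$ samples one can compute $\hat r$ such that, with probability at least $1-\delta$, $|\hat r_i-r_i|\le2\eta r_i+2\lambda$ for all $i$.*

*(b) Let $I\neq\emptyset$ be the set of active coordinates, and let*

$$r_*=\min_{\emptyset\ne T\subseteq I}\frac{\tau(T)}{|T|}.$$

*If $\lambda\le r_*/2$, the algorithm returns $I$ with probability at least $1-\delta$.*

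These bounds are optimal up to logarithms in the following sense. Part (b) below is a standard converse, compare [15].

**Proposition 1** *Let the samples take the values $\pm1$.*

*(a) Let $d\ge16$ and $\lambda,\eta\le1/2$. Any adaptive algorithm that achieves (i), or (ii), with probability at least $1/2$ for all functions of one unknown coordinate needs $n\ge\log d/(8\lambda)$.*

*(b) Fix any $g:[0,1]^k\to[-1/2,1/2]$ with $k$ active coordinates, and let $d\ge16k$. An algorithm that knows $g$ and finds $I$ in (1) with probability at least $1/2$, from independent uniform points, needs $n\ge 3\log(d/k)/(16r_*)$.*

Finally we return to approximation. Let $V_m$ be the space of polynomials in $k$ variables with degree less than $m$ in each. To separate the logarithms in (7) from $\log d$, we merge the coordinates into random groups, select groups by Theorem 1, and fit a polynomial. The fitted function is then used to identify the active member of all selected groups simultaneously. This last step follows the idea of concatenated codes [16].

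**Theorem 2** *Assume (1) and (2). Given $k\geq1$, $m\ge2$ and $n\ge3$, one can compute from at most $n$ adaptively chosen samples, in $\mathcal O(nd)+n^{\mathcal O(1)}$ operations, a function $\hat f$ of at most $k$ coordinates with*

$$\mathbb E\|f-\hat f\|_2^2\le C\Big(\operatorname{dist}_{L_2}(g,V_m)^2+\frac{m^k+k\log d+\log^9n}{n}\Big). \tag{8}$$

The constant depends on neither $g$ nor $k$. The resulting rates for smooth functions are discussed in Section 4.

## 3. PROOF

We begin with the effects. Fix an allocation whose totals are $r$. It has the following property:

$$\text{each }v_S\text{ goes only to members }i\text{ of }S\text{ with }r_i=\min_{j\in S}r_j. \tag{9}$$

Otherwise, moving a small amount to a member with a smaller total would reduce $\|r\|_2$.

For any $U$, the coordinates outside $U$ receive only from sets $S\not\subseteq U$. Hence $\ell(U)\ge\sum_{i\notin U}r_i$, and $\mathcal R_\lambda(U)\ge\sum_i\min(r_i,\lambda)$. By (9), both inequalities are equalities for $U=\{i:r_i>\lambda\}$. This proves (4).

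**Estimating the shares.** We recall a standard consequence of the inequalities of Chebyshev and Hoeffding.

**Proposition 2 (Median of means)** *Let $0<\delta\le1/2$ and $N\ge C\log(1/\delta)$. From $N$ independent copies of a variable of variance at most $\sigma^2$, form $\lceil8\log(1/\delta)\rceil$ equal groups, discarding any remainder. With probability at least $1-\delta$, the median of the group means is within $C\sigma\sqrt{\log(1/\delta)/N}$ of the expectation.*

The next lemma estimates the mean square of a conditional expectation. In the manner of multilevel Monte Carlo [17], it treats large values with many cheap experiments and small values with a few accurate ones.

**Lemma 1** *Suppose that we can draw independent copies of a random element $\omega$ and, given $\omega$, independent copies of a real variable $Z$ with $\mathbb E[Z^2\mid\omega]\le1$. Put $\beta=\mathbb E[Z\mid\omega]$, and let $0<a,\epsilon\le1/2$. A fixed scheme with at most $Ca^{-4}\epsilon^{-1}\log^2(1/(a\epsilon))$ draws of $Z$ produces $Q$ such that*

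$$|Q-\mathbb E\beta^2|\le a(\mathbb E\beta^2+\epsilon)$$

*with probability at least $3/4$.*

*Proof.* It suffices to obtain the error $32aD$, where $D=\mathbb E\beta^2+\epsilon$, and then to rescale $a$. Let $M=\lceil\log_2(1/(a\epsilon))\rceil$ and

$$h_l(b)=\min(b^2,2^{1-l})-\min(b^2,2^{-l}),\qquad 1\le l\le M.$$

The function $h_l$ takes values in $[0,2^{-l}]$, vanishes for $|b|\le2^{-l/2}$, and has Lipschitz constant at most $3\cdot2^{-l/2}$. Since $|\beta|\le1$,

$$0\le\beta^2-\sum_lh_l(\beta)\le2^{-M}\le a\epsilon.$$

At level $l$, draw $N_l=\lceil2^{-l}/(a^2\epsilon)\rceil$ fresh copies of $\omega$. For each, use Proposition 2 with $\mathcal O(2^la^{-2}M)$ draws to find $\hat\beta_l$ with $|\hat\beta_l-\beta|\le a2^{-l/2}$, except with probability $a\epsilon$. Average the $N_l$ values $h_l(\hat\beta_l)$, and let $Q$ be the sum of these averages over $l$.

If the estimate is accurate and $4\beta^2<2^{-l}$, then $h_l(\hat\beta_l)=h_l(\beta)=0$. Therefore

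$$\mathbb E|h_l(\hat\beta_l)-h_l(\beta)|\le3a2^{-l}\,\mathbb P(2^{-l}\le4\beta^2)+2^{-l}a\epsilon.$$

The numbers $2^{-l}$ not exceeding $4\beta^2$ sum to at most $8\beta^2$. It follows that

$$|\mathbb EQ-\mathbb E\beta^2|\le24a\,\mathbb E\beta^2+2a\epsilon\le24aD,$$

and in particular $\mathbb EQ\le13D$. By independence,

$$\operatorname{Var}Q\le\sum_l\frac{2^{-l}\,\mathbb Eh_l(\hat\beta_l)}{N_l}\le a^2\epsilon\,\mathbb EQ\le(4aD)^2.$$

Chebyshev's inequality gives $|Q-\mathbb EQ|\le8aD$ with probability at least $3/4$. Finally, $2^lN_l\le2/(a^2\epsilon)$, which gives the number of draws. ∎

**Lemma 2** *Let $w\in[e^{-W},1]^d$, $0<a,\delta\le1/2$, $0<\lambda\le1$ and $B=W+2\log(6/(a\lambda))$. From*

$$C\,\frac{B\log^2(B/(a\lambda))}{a^4\lambda}\,\log\frac d\delta$$

*non-adaptive samples one can compute $\hat s$ such that, with probability at least $1-\delta$,*

$$|\hat s_i-s_i(w)|\le a\,(s_i(w)+\lambda)\quad\text{for all }i. \tag{10}$$

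*Proof.* Consider (6) for fixed $t$ and $x$. By (2),

$$\mathbb EZ_i^2\le\frac{tw_i\rho_i}{1-\rho_i}=\frac{tw_i}{e^{tw_i}-1}\le1.$$

For almost every $x$, the mean of $Y$ given $\xi$ is $\sum_Sf_S(x)\prod_{j\in S}\xi_j$. The expectation of $(\xi_i-\rho_i)\prod_{j\in S}\xi_j$ is $(1-\rho_i)e^{-tw(S)}$ if $i\in S$, and zero otherwise. So $Z_i$ has mean

$$\beta_i(t,x)=\sqrt{tw_i}\,\sum_{S\ni i}e^{-tw(S)}f_S(x).$$

Orthogonality of the $f_S$ gives

$$2\int_0^\infty\|\beta_i(t,\cdot)\|_2^2\,\frac{dt}t=\sum_{S\ni i}v_S\int_0^\infty2w_ie^{-2tw(S)}\,dt=s_i(w). \tag{11}$$

Let $t_0=a\lambda/6$ and $t_1=e^W/t_0$, so that $\log(t_1/t_0)=B$. The range $t<t_0$ contributes at most $2t_0$ to (11). The range $t>t_1$ contributes at most $e^{-2/t_0}\le t_0$. Take $\omega=(t,x)$, with $\log t$ uniform on $[\log t_0,\log t_1]$ and $x$ independent and uniform. Then

$$0\le s_i(w)-2B\,\mathbb E\beta_i^2\le a\lambda/2.$$

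Apply Lemma 1 with accuracy $a/2$ and $\epsilon=\lambda/(2B)$. Its scheme is fixed, so the same samples serve every $i$. For each $i$, the estimate $2BQ$ satisfies (10) with probability at least $3/4$. Take coordinatewise medians over $\mathcal O(\log(d/\delta))$ independent repetitions, and use a union bound. ∎

**Balancing the shares.** In each round of the algorithm we use Lemma 2 with $a=\zeta/4$, $W=\zeta R$ and failure probability $\delta/R$. We have $R=\mathcal O(L^2/\eta^2)$ and $B=\mathcal O(L^2/\eta)$, while $\log R$ and $\log(B/(a\lambda))$ are $\mathcal O(L)$. This gives (7). Each sample requires $\mathcal O(d)$ operations.

From now on assume that (10) holds in every round, which has probability at least $1-\delta$. Since $(1+a)/(1-a)\le e^\zeta$, a round acts on coordinate $i$ in one of two ways.

- If $c_i$ is raised, then $s_i\ge e^{-\zeta}\lambda$ before the update. The update multiplies each ratio $w_i/w(S)$, and hence $s_i$, by a factor in $[e^{-\zeta},1]$.
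- If $c_i$ is not raised, then $s_i\le e^\zeta\lambda$ before the update. The factor now lies in $[1,e^\zeta]$.

After the last round of the first kind $s_i$ cannot decrease, and after the last round of the second kind it cannot increase. The final shares therefore satisfy

$$s_i\ge e^{-2\zeta}\lambda\ \text{ if }c_i>0,\qquad s_i\le e^{2\zeta}\lambda\ \text{ if }c_i<R. \tag{12}$$

The shares sum to at most one, so $|K_0|\le2/\lambda$.

Fix $0\le j<3G$. A set $S\not\subseteq K_j$ has a member whose weight is at least $e^{\zeta\Delta}$ times every weight in $K_{j+1}$. In the allocation (5), the fraction of $v_S$ that goes to $K_{j+1}$ is thus at most

$$|K_0|\,e^{-\zeta\Delta}\le\zeta\lambda. \tag{13}$$

Now let $U\subseteq[d]$ be arbitrary. By (13), a set $S\subseteq U$ with $S\not\subseteq K_j$ gives a fraction at least $1-\zeta\ge e^{-2\zeta}$ of $v_S$ to $U\setminus K_{j+1}$. Those coordinates have $c_i<R$, so (12) yields

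$$v\{S\subseteq U,\ S\not\subseteq K_j\}\le e^{4\zeta}\lambda\,|U\setminus K_{j+1}|. \tag{14}$$

The coordinates in $K_{j+1}\setminus U$ have $c_i>0$ and receive only from sets $S\not\subseteq U$. Hence (12) and (13) also yield

$$e^{-2\zeta}\lambda\,|K_{j+1}\setminus U|\le v\{S\not\subseteq U,\ S\subseteq K_j\}+\zeta\lambda\,\ell(U). \tag{15}$$

**The level sets.** Theorem 1 follows from (14) and (15) by three choices of $U$.

First let $U=\{i:r_i\ge e^{6\zeta}\lambda\}$, so that $|U|\le1/\lambda$. In the allocation (9), the coordinates of $U\setminus K_j$ receive only from sets $S\subseteq U$ with $S\not\subseteq K_j$. The left side of (14) is therefore at least $e^{6\zeta}\lambda|U\setminus K_j|$, and

$$|U\setminus K_j|\le e^{-2\zeta}|U\setminus K_{j+1}|.$$

For $j\le2G$ we can iterate this $G$ times, which gives $|U\setminus K_j|\le e^{-2\zeta G}/\lambda<1$. Thus $U\subseteq K_j$.

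Next let $U=\{i:r_i>e^{-6\zeta}\lambda\}$. By (9), a set $S\not\subseteq U$ with $S\subseteq K_j$ gives all of $v_S$ to $K_j\setminus U$. The first term on the right of (15) is therefore at most $e^{-6\zeta}\lambda|K_j\setminus U|$. If $K_j\setminus U$ is nonempty, then $\ell(U)\le1\le|K_j\setminus U|$, and we get

$$|K_{j+1}\setminus U|\le e^{2\zeta}(e^{-6\zeta}+\zeta)\,|K_j\setminus U|\le e^{-\zeta}|K_j\setminus U|.$$

Here we used $e^{-3\zeta}-e^{-6\zeta}\ge3\zeta e^{-6\zeta}\ge\zeta$. If $K_j\setminus U$ is empty, the inequality is trivial. For $j\ge G$ it follows that $|K_j\setminus U|\le2e^{-\zeta G}/\lambda<1$, so $K_j\subseteq U$.

As $e^{6\zeta}\le1+\eta$ and $e^{-6\zeta}\ge1-\eta$, every $K_j$ with $G\le j\le2G$ satisfies (i). Moreover, step 3 finds an index. Otherwise $K_{2G-1}$ would be nonempty and $|K_G|>e^{\zeta(G-1)}\ge2/\lambda$, which is impossible.

Finally, let $j$ be the selected index and let $U$ minimise $\mathcal R_\lambda$. Write

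$$\begin{aligned}\ell(K_j)+\lambda|K_{j+1}|={}&v\{S\subseteq U,\ S\not\subseteq K_j\}+\lambda|K_{j+1}\cap U|\\&+v\{S\not\subseteq U,\ S\not\subseteq K_j\}+\lambda|K_{j+1}\setminus U|.\end{aligned}$$

By (14), the first two terms sum to at most $e^{4\zeta}\lambda|U|$. By (15), the last two sum to at most $e^{2\zeta}(1+\zeta)\ell(U)$. Since $|K_j|\le e^\zeta|K_{j+1}|$, we obtain $\mathcal R_\lambda(K_j)\le e^{5\zeta}\mathcal R_\lambda(U)$. This proves (ii) and completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** For (a), run the algorithm for all prices $\lambda_j=(1+\eta)^j\lambda\le1$, $j\ge0$, dividing $\delta$ equally among the $\mathcal O(L/\eta)$ runs. The sample count follows from $\sum_j1/\lambda_j\le2/(\eta\lambda)$. Let $\hat r_i$ be the largest price at which $i$ is selected, or zero if there is none. If $\hat r_i>0$, then (i) and $r_i\le1$ give

$$(1-\eta)\hat r_i<r_i<(1+\eta)^2\hat r_i.$$

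If $\hat r_i=0$, then $r_i<(1+\eta)\lambda$. Both cases give the claim.

For (b), property (9) shows that $r_i>0$ exactly for $i\in I$. Always $\tau(T)\ge\sum_{i\in T}r_i$. By (9), equality holds when $T$ consists of the active coordinates of least effect. So $r_*=\min_{i\in I}r_i$, and (i) applies. ∎

**Proof of Proposition 1.** We use Fano's inequality in the following form. If each of $M$ laws has Kullback–Leibler divergence at most $D$ from a common reference law, then the average probability of identifying the law is at most $(D+\log2)/\log M$. For $\pm1$ variables with means $a$ and $b$, the divergence of the first from the second is at most $(a-b)^2/(1-b^2)$.

For (a), take $f(x)=\sqrt{2\lambda}\operatorname{sign}(x_i-1/2)$ with $i$ unknown, and take the zero function as reference. Either guarantee forces $J=\{i\}$. By the chain rule, $D\le2\lambda n$ however the points are chosen. Thus $2\lambda n\ge\frac12\log d-\log2\ge\frac14\log d$.

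For (b), let $T$ attain the minimum defining $r_*$, and put $t=|T|$. Fix the positions of the other $k-t$ arguments of $g$. Place the arguments in $T$, in a fixed order, on any $t$ of the remaining coordinates. This gives

$$M=\binom{d-k+t}{t}\ge(d/k)^t$$

different active sets. As reference take $g$ averaged over the arguments in $T$. Then $D\le\frac43n\tau(T)=\frac43ntr_*$, while success requires $D\ge\frac14t\log(d/k)$. ∎

For Theorem 2 we need to choose among finitely many candidates under (2). The following is a simple form of the tournaments of Lugosi and Mendelson [18].

**Lemma 3** *Let $H_1,\dots,H_M$ be given functions bounded by one. Suppose that $H$ is sampled as in (2) at $N$ independent uniform points. Then one can choose $\hat a$ such that, with probability at least $0.99$,*

$$\|H-H_{\hat a}\|_2\le\min_a\|H-H_a\|_2+C\sqrt{\log(2M)/N}.$$

*Proof.* We may assume $N\ge C\log(2M)$, since all distances are at most two. Put $d_a=\|H-H_a\|_2$. The variable $(H_b-H_a)(2Y-H_a-H_b)$ has mean $d_a^2-d_b^2$ and second moment at most $16(d_a+d_b)^2$. By Proposition 2, with probability at least $0.99$ we have estimates satisfying

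$$|\hat D_{ab}-(d_a^2-d_b^2)|\le\epsilon(d_a+d_b)\quad\text{for all }a,b,$$

where $\epsilon=C\sqrt{\log(2M)/N}$. Let $\hat a$ minimise $\max_b\hat D_{ab}$, and let $*$ denote an index with least $d_a$. For every $b$,

$$\hat D_{*b}\le(d_*+d_b)(d_*-d_b+\epsilon)\le(2d_*+\epsilon)\epsilon.$$

If $d_a>d_*+2\epsilon$, then $\hat D_{a*}\ge(d_a+d_*)(d_a-d_*-\epsilon)$ exceeds this bound. Hence $d_{\hat a}\le d_*+2\epsilon$. ∎

**Proof of Theorem 2.** We may assume that $m^k+k\log d+\log^9n\le cn$ for a small absolute constant $c$, since otherwise $\hat f=0$ satisfies (8). In particular $2^k\le n$. There are three stages, each with at most $n/3$ samples.

*Selecting groups.* Choose $\pi:[d]\to[n^3]$ uniformly at random. With probability at least $1-1/n$ it is injective on $I$, and we assume this. For $z\in[0,1]^{\pi([d])}$ put

$$F(z)=f(z_{\pi(1)},\dots,z_{\pi(d)}).$$

This is a copy of $g$ in the variables $\pi(I)$, and it can be sampled. Below, $\ell$ and $\tau$ refer to $F$.

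Apply Theorem 1 to $F$ with $\eta=1/2$, $\delta=1/n$ and $\lambda=C\log^8n/n$. There are at most $\min(d,n^3)$ variables, so $n/3$ samples suffice. If the output $J$ has more than $k$ members, return $\hat f=0$. Except with probability $1/n$ we have

$$J\subseteq\pi(I),\qquad \ell(J)\le\tfrac32k\lambda\le C\log^9n/n,$$

and we assume this too.

*Fitting a polynomial.* Let $(\psi_\nu)$ be the orthonormal tensor Legendre basis of the polynomials in $z_J$ of degree less than $m$ in each variable. Estimate $\langle F,\psi_\nu\rangle$ by averaging $Y\psi_\nu(z)$ over $\lfloor n/3\rfloor$ uniform points. By (2), each estimate has variance at most $C/n$. Let $\hat F$ be the resulting polynomial clipped to $[-1,1]$, and put $\varepsilon_1=\|F-\hat F\|_2$.

Projecting onto the span of the $\psi_\nu$ amounts to truncating the degrees and conditioning on $z_J$. These are commuting orthogonal projections, so the squared bias is at most the sum of their squared errors. Clipping does not increase the error. Therefore

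$$\mathbb E\varepsilon_1^2\le\operatorname{dist}_{L_2}(g,V_m)^2+\ell(J)+Cm^k/n. \tag{16}$$

*Identifying the coordinates.* Let $q=\lceil200\log(dn)\rceil$, and give each $i\in[d]$ an independent uniform word $u(i)\in\{0,1\}^q$. By Hoeffding's inequality, all pairs of words differ in at least $q/4$ positions, except with probability $1/n$. Fix such words, and fix $\hat F$.

For each position $p\le q$, take $\lfloor n/(3q)\rfloor$ samples in the following way. Draw independent uniform vectors $z^0,z^1$, and sample $f$ at the point with coordinates

$$x_i=z^{\,u_p(i)}_{\pi(i)}.$$

For a bit vector $a$, write $z^a$ for the vector with entries $z_j^{a_j}$. The sampled function of $(z^0,z^1)$ is then $H=F(z^b)$, where $b_{\pi(i)}=u_p(i)$ for $i\in I$.

Apply Lemma 3 to the candidates $H_a=\hat F(z^a)$, $a\in\{0,1\}^J$, and call its output $a^p$. The candidate that agrees with $b$ on $J$ has error $\varepsilon_1$. Call $p$ *good* if

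$$\|H-H_{a^p}\|_2\le\varepsilon_1+\varepsilon_2,\qquad \varepsilon_2=C\sqrt{kq/n}.$$

The positions are independently good with probability at least $0.99$. So, except with probability $1/n$, at most $q/16$ of them are not good.

Let $T_p=\{j\in J:a^p_j\ne b_j\}$. Independently resampling the variables in a set $T$ changes $F$ by $\sqrt{2\tau(T)}$ in $L_2$, as the ANOVA decomposition shows. Every $z^a$ is uniformly distributed. The triangle inequality thus gives

$$\sqrt{2\tau(T_p)}\le2\varepsilon_1+\varepsilon_2\quad\text{for good }p. \tag{17}$$

For $j\in J$, let $\hat\imath(j)$ be a coordinate in $\pi^{-1}(j)$ whose word is nearest to $(a^1_j,\dots,a^q_j)$. Return

$$\hat f(x)=\hat F\big((x_{\hat\imath(j)})_{j\in J}\big).$$

Let $T$ be the set of $j\in J$ with $\hat\imath(j)\notin I$. It need not be empty, but it has a small total index. Each $j\in T$ has at least $q/8$ wrong bits, so it lies in $T_p$ for at least $q/16$ good positions. Every set $S$ that meets $T$ therefore meets $T_p$ for at least $q/16$ good positions. Summing over $S$ with the weights $v_S$ gives

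$$\frac q{16}\,\tau(T)\le\sum_{p\text{ good}}\tau(T_p).$$

The wrongly identified coordinates are distinct and lie outside $I$. Using them amounts to resampling the variables in $T$. With (17) we conclude that

$$\|f-\hat f\|_2\le\varepsilon_1+\sqrt{2\tau(T)}\le9\varepsilon_1+4\varepsilon_2.$$

The excluded events have total probability at most $4/n$, and the squared error never exceeds four. Now (16) and $kq\le C(k\log d+\log^2n)$ give (8).

Generating the points, running Theorem 1 and comparing words take $\mathcal O(nd)$ operations. There are at most $n$ basis functions and at most $n$ candidates per position, so the remaining work is polynomial in $n$. ∎

## 4. CONCLUSION

Under the noise model (2), penalised selection for an arbitrary bounded function costs the same, up to logarithms, as locating one coordinate. The proof of Theorem 1 uses only that the coordinates are independent and can be resampled, so it holds for every product measure from which we can draw. Lemma 2 with equal weights also estimates all $d$ Shapley effects, to the accuracy (10), from a non-adaptive design of size logarithmic in $d$.

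Neither of the usual importance measures could replace $r$ in (4). If the only nonzero variance is $v_{[k]}=a$, then $r_k=a/k$, while the total index is $\tau(\{k\})=a$. If in addition $v_{\{i\}}=a$ for all $i<k$, then $r_k=a$, while the Shapley effect of coordinate $k$ is $a/k$.

Theorem 2 retains, under noise, the advantage of [1] over [2]: the search cost is added to the approximation cost, and no factor $e^k$ appears. If $g$ lies in a Hölder ball of smoothness $\alpha$, Jackson's theorem gives $\operatorname{dist}_{L_2}(g,V_m)=\mathcal O(m^{-\alpha})$. Taking $m=\lceil n^{1/(2\alpha+k)}\rceil$ yields

$$\mathbb E\|f-\hat f\|_2^2\le C'\,n^{-2\alpha/(2\alpha+k)}+C\,\frac{k\log d}n,$$

where $C'$ depends on $\alpha$, $k$ and the radius of the ball. For fixed $\alpha$ and $k$, and $\log d\le n$, this is the minimax rate of [3], here reached in time linear in $d$. Adaptive sampling cannot improve the first term, even when $I$ is known [19]. It cannot improve the second either, by the argument of Proposition 1(a) applied to small multiples of $x_i-1/2$.

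The results have several limitations. Our sampling is adaptive, and our errors are measured in $L_2$, whereas [1, 2] aim at uniform approximation. For exact values of a smooth sparse function, the bound of [1] has fewer logarithms and does not involve $\|f\|_\infty$. Theorem 1 treats a price per coordinate and not a prescribed number of coordinates. Exact minimisation under the latter constraint contains the densest $k$-subgraph problem, already for quadratic $f$. Finally, the power seven in (7) is unlikely to be optimal, and we do not know the correct logarithmic factor.

## 5. REFERENCES

[1] K. Schnass and J. Vybíral, "Compressed learning of high-dimensional sparse functions," in *Proc. IEEE ICASSP*, 2011.

[2] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Approximation of functions of few variables in high dimensions," *Constr. Approx.*, vol. 33, 2011.

[3] Y. Yang and S. T. Tokdar, "Minimax-optimal nonparametric regression in high dimensions," *Ann. Statist.*, vol. 43, 2015.

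[4] L. Comminges and A. S. Dalalyan, "Tight conditions for consistency of variable selection in the context of high dimensionality," *Ann. Statist.*, vol. 40, 2012.

[5] G. Valiant, "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *J. ACM*, vol. 62, 2015.

[6] Y. de Castro and A. Janon, "Randomized pick-freeze for sparse Sobol indices estimation in high dimension," *ESAIM Probab. Stat.*, vol. 19, 2015.

[7] H. Tyagi and J. Vybíral, "Learning general sparse additive models from point queries in high dimensions," arXiv:1801.08499, 2018.

[8] V. Arora, A. Bhattacharyya, P. George John, and S. Sen, "Testing sparse functions over the reals," arXiv:2603.28061, 2026.

[9] E. Blais, C. L. Canonne, T. Eden, A. Levi, and D. Ron, "Tolerant junta testing and the connection to submodular optimization and function isomorphism," *ACM Trans. Comput. Theory*, vol. 11, 2019.

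[10] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[11] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[12] E. Kalai and D. Samet, "On weighted Shapley values," *Internat. J. Game Theory*, vol. 16, 1987.

[13] A. B. Owen, "Sobol' indices and Shapley value," *SIAM/ASA J. Uncertain. Quantif.*, vol. 2, 2014.

[14] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni, "Proportional allocation: Simple, distributed, and diverse matching with high entropy," in *Proc. ICML*, 2018.

[15] C. Aksoylar, G. K. Atia, and V. Saligrama, "Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[16] G. D. Forney, *Concatenated Codes*, MIT Press, 1966.

[17] M. B. Giles, "Multilevel Monte Carlo methods," *Acta Numer.*, vol. 24, 2015.

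[18] G. Lugosi and S. Mendelson, "Risk minimization by median-of-means tournaments," *J. Eur. Math. Soc.*, vol. 22, 2020.

[19] R. Castro, R. Willett, and R. Nowak, "Faster rates in regression via active learning," in *Advances in Neural Information Processing Systems 18*, 2005.
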